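# On the Complexity of Non-Convex Optimization under A Given Law of Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a first-order method can gain by adapting to the noise in its gradients. Standard guarantees for SGD and Adam-type methods use only the size of the noise, and the matching lower bounds rely on a specially designed oracle. We instead fix the law $P$ of an additive noise with independent coordinates.

Under a shape condition that covers all log-concave laws, finding an $\epsilon$-stationary point takes $\widetilde\Theta(L\Delta\epsilon^{-2}\,n_P(\epsilon))$ queries, provided the noise has at least logarithmic effective rank. Here $n_P(\epsilon)$ is defined by the Hellinger distances between translates of $P$. The lower bound needs no shape condition. For every Gaussian covariance of such rank, SGD is optimal up to a constant. For other laws every exponent between $2$ and $4$ occurs, and one algorithm attains them all without knowing $P$. Some rank condition is necessary: noise of rank at most three allows a polynomial improvement on $\epsilon^{-4}$ in any ambient dimension.

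## 1 Introduction

Stochastic first-order methods minimize a function $f$ from noisy gradients $g_t=\nabla f(x_t)+\zeta_t$. Suppose that $f$ is $L$-smooth with initial gap $\Delta$, and that the noise has variance $\sigma^2$. Then SGD finds a point with $\|\nabla f\|\le\epsilon$ in $O(L\Delta\epsilon^{-2}(1+\sigma^2\epsilon^{-2}))$ queries (Ghadimi & Lan, 2013). This is the familiar $O(1/\sqrt T)$ rate for the squared gradient norm.

Adaptive methods such as AdaGrad, Adam and AMSGrad treat each coordinate according to its own gradient statistics. Chen et al. (2019) proved an $O(\log T/\sqrt T)$ rate for a class of these methods, assuming bounded gradients and independent noise. They took $1/\sqrt T$ as the benchmark, mentioned sparse noise as a possible source of advantage, and left open how to quantify the benefit of adaptivity.

Known lower bounds do not say whether adapting to the noise can help. The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. (2023) uses noise that depends on the query point and moves to whichever direction the algorithm needs next. Drori & Shamir (2020) treat SGD-like algorithms only. The question that remains is this: *for a given noise law, what is the best that any algorithm can do?*

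**Contributions.** We answer it for additive noise with independent coordinates.

- **(Generality)** We prove a lower bound for every such law, valid for all randomized algorithms, including those that know the law. The coordinates may have different shapes and scales, and some may be noiseless.
- **(Adaptivity)** A coordinate-wise method matches the bound up to logarithms when the effective rank is at least logarithmic and a shape condition holds. For example, the optimal exponent under uniform noise is $3$.
- **(Tightness and Insight)** Unequal variances alone give no advantage: SGD is optimal for every Gaussian covariance of at least logarithmic effective rank. Very sparse noise is different. For rank at most three we give an algorithm whose exponent is below $4$.

**Notations.** Norms are Euclidean and $[M]=\{1,\dots,M\}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. We write $P+t$ for a translate of $P$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Intervals may be unbounded or single points. Throughout, $K=L\Delta/\epsilon^2\ge1$.

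## 2 Preliminaries and A Noise-Adaptive Algorithm

We minimize $f:\mathbb R^D\to\mathbb R$ from $x_1=0$. A query at $x$ returns $\nabla f(x)+\zeta$ with a fresh $\zeta$, and no function value. The noise has law $P$ on the first $d$ coordinates and vanishes on the others.

Let $N_P(\epsilon)$ be the least number of queries that suffices, in every dimension $D\ge d$ and for every $f$ satisfying A1 below, to output $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$. The algorithm may know $L$, $\Delta$ and $P$.

For $P=P_1\otimes\dots\otimes P_d$, put $H_j(t)=\mathrm{Hel}(P_j,P_j+t)$ and
$$\delta_j(n)=\sup\{\delta\ge0:\ H_j(t)^2\le 1/n\ \text{ for all }|t|\le\delta\},\qquad R(n)^2=\sum_{j=1}^d\delta_j(n)^2 .$$
Thus $\delta_j(n)$ is the scale at which $n$ samples begin to detect a shift of coordinate $j$. Define the *resolution cost* and the *effective rank* by
$$n_P(\epsilon)=\max\{n\in\mathbb N:R(n)\ge\epsilon\},\qquad m_P(\epsilon)=\frac{R(n)^2}{\max_j\delta_j(n)^2}\ \text{ at }n=n_P(\epsilon).\tag{1}$$
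If $R(1)<\epsilon$, set both equal to $1$. Table 1 gives examples.

**Table 1: Centered, identically distributed coordinates with total variance $\sigma^2$.** The last column fixes $L,\Delta,\sigma$ and assumes $d\ge\log(2+\sigma/\epsilon)$.

| Law of one coordinate | Order of $n_P(\epsilon)$ | $N_P(\epsilon)$ |
|---|---|---|
| Gaussian, Laplace, Student with finite variance | $1+\sigma^2/\epsilon^2$ | $\Theta(\epsilon^{-4})$ |
| Gamma with shape $a\in(0,2)$ | $1+(\sigma/\epsilon)^a$ | $\widetilde\Theta(\epsilon^{-2-a})$ |
| Uniform | $1+\sigma/\epsilon$ | $\widetilde\Theta(\epsilon^{-3})$ |
| Zero with probability $1/2$, otherwise Gaussian | $1$ | $\widetilde\Theta(\epsilon^{-2})$ |

Algorithm 1 averages gradients only at $x_1$. Elsewhere it measures how far the distribution of each gradient coordinate has shifted. It uses the thresholds $\kappa_{t,b}=2\sqrt{\log(640\,d\,t^2b(2b+1)^2)/b}$.

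> **Algorithm 1. Shift-Matching Descent**
>
> **S0.** Let $\bar g$ be the mean of $1+\lceil640\sigma^2/\epsilon^2\rceil$ queries at $x_1$.
>
> For $t=1,2,\dots$, do
>
> **S1.** For $b=1,2,4,\dots$, make $b$ new queries at $x_t$ and $b$ at $x_1$. Let $\mu_j,\mu_j'$ be the two empirical laws of coordinate $j\le d$, and set
> $$\mathcal C_j=\Big\{a:\ \Big|\sqrt{\mu_j(I+a)}-\sqrt{\mu'_j(I)}\Big|\le2\kappa_{t,b}\ \text{ for all intervals }I\Big\}.$$
> Stop doubling when all $\mathcal C_j$ are nonempty and $\sum_j\mathrm{diam}(\mathcal C_j)^2\le\epsilon^2/64$.
>
> **S2.** Set $\hat g_j=\bar g_j+(\inf\mathcal C_j+\sup\mathcal C_j)/2$. Read the coordinates $j>d$ directly.
>
> **S3.** If $\|\hat g\|\le3\epsilon/4$, output $x_t$. Otherwise set $x_{t+1}=x_t-\hat g/L$.

## 3 Complexity Analysis for A Given Noise Law

**Assumptions**

A1: $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

A2: $P=P_1\otimes\dots\otimes P_d$ has mean zero and $E\|\zeta\|^2=\sigma^2<\infty$.

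A3: Each $H_j(t)$ is non-decreasing in $|t|$. For all $t$ and $\lambda\ge1$, the set $\{dP_j>\lambda\,d(P_j+t)\}$ is, up to null sets, a union of at most $q$ intervals.

A3 is needed only for Theorem 3.2. It holds with $q=1$ for log-concave laws, and with $q\le3$ for the laws in Table 1 (Appendix 5.5).

**Theorem 3.1.** *For each $\alpha\in(1,2]$ there are $c,C>0$ such that the following holds. Let $P$ satisfy A2, and put $n=n_P(\epsilon)$ and $m=m_P(\epsilon)$. If $K\ge Cn^{\alpha/m}$, then*
$$N_P(\epsilon)\ge c\,K\,n^{1-\alpha/m}.\tag{2}$$
*The hard functions satisfy $\sup\|\nabla f\|\le C\sqrt{L\Delta}$, and dimension $D\ge d+CK^2\log(Kn)$ suffices.*

**Proof:** See Appendix 5.2. ∎

**Theorem 3.2.** *Under A1–A3, with probability at least $4/5$, Algorithm 1 outputs a point with $\|\nabla f\|\le\epsilon$ after*
$$O\big(qKn\log^2(2qdKn)+\sigma^2/\epsilon^2\big)$$
*queries, where $n=n_P(\epsilon)$. If $P$ is known, the term $\sigma^2/\epsilon^2$ can be removed.*

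**Proof:** See Appendix 5.3. ∎

Suppose that $q$ is bounded, $K$ exceeds an absolute constant, and $m_P(\epsilon)\ge\log n_P(\epsilon)$. The two theorems then give
$$N_P(\epsilon)=\widetilde\Theta\Big(\frac{L\Delta}{\epsilon^2}\,n_P(\epsilon)\Big).\tag{3}$$
When $\sigma^2=O(L\Delta)$, Algorithm 1 attains (3) without knowing $P$.

### 3.1 Explanation of the complexity bounds

- **(Room for Adaptivity)** One always has $n_P(\epsilon)\le1+4\sigma^2/\epsilon^2$. Whenever (3) applies, the slack in this inequality is, up to logarithms, the largest possible gain over the guarantee for SGD.

- **(Bounded Gradients)** For bounded $P$, the hard instances have bounded stochastic gradients and independent noise, as assumed by Chen et al. (2019). The lower bound also survives if independent noise is added to the last $D-d$ coordinates, since an algorithm can simulate it.

- **(Main Difficulty)** A quiet coordinate can reveal what a noisy one conceals. Indeed, the exact partial derivatives determine $f$ up to a function of the noisy coordinates alone. We therefore hide a sequence of keys in a separable function, where coordinate $j$ carries a signal of size $O(\delta_j(n))$. The rest of the objective is independent of a key until a query almost matches it.

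### 3.2 Tightness of the rank condition

Formula (3) fails for noise of very small rank, even when the noise is Gaussian.

**Theorem 3.3.** *Assume A1. Suppose that the noise is conditionally unbiased, has conditional variance at most $\sigma^2$, and lies in a known subspace of dimension $r\le3$. Put $s=1+\sigma/\epsilon$. For each integer $W\ge4$, Algorithm 2 in Appendix 5.4 finds a point with $\|\nabla f\|\le\epsilon$, with probability at least $2/3$, using*
$$\widetilde O\Big((1+K/W)\big(W^{r+7/3}+s^2W^{(r-2)_+/2}\big)+Ws^2\Big)$$
*queries, independently of $D$. For fixed $L,\Delta,\sigma$ and a suitable $W$, this is $\widetilde O(\epsilon^{-17/5})$, $\widetilde O(\epsilon^{-46/13})$ and $\widetilde O(\epsilon^{-110/29})$ for $r=1,2,3$ respectively.*

**Proof:** See Appendix 5.4. ∎

### 3.3 Complexity under Gaussian and non-Gaussian noise

**Corollary 3.1.** *Let $P=\mathcal N(0,\Sigma)$ with any nonzero covariance $\Sigma$. If $K$ exceeds an absolute constant and $\mathrm{tr}\,\Sigma/\|\Sigma\|\ge\log(2+\mathrm{tr}\,\Sigma/\epsilon^2)$, then*
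$$N_P(\epsilon)=\Theta\big(K(1+\mathrm{tr}\,\Sigma/\epsilon^2)\big).$$
*For fixed $L,\Delta$ and a fixed isotropic $\Sigma$ of rank $r\ge2$, we have $N_P(\epsilon)\ge\epsilon^{-4+2/r+o(1)}$.*

**Corollary 3.2.** *The entries of Table 1 hold.*

**Proof:** See Appendix 5.5 for both. ∎

## 4 Conclusion and Discussion

For a broad class of additive noise laws, the cost of finding a stationary point is the noiseless cost times the cost of resolving one gradient. The shape of the noise can change the exponent. Anisotropy of Gaussian noise cannot, unless the effective rank is small.

The low-rank bounds are not tight. For isotropic Gaussian noise they place the exponent in $[3,46/13]$ at rank two and in $[10/3,110/29]$ at rank three. We also do not determine the smallest rank at which (3) holds. Finally, Algorithm 1 relies on a noise law that does not vary with $x$, which minibatch noise generally does not satisfy.

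## 5 Appendix

### 5.1 Related Work

*Oracle lower bounds.* Carmon et al. (2020) proved the noiseless $\Omega(K)$ bound. We borrow their chain principle, random rotation and map into a ball. Arjevani et al. (2023) mask the chain with state-dependent noise, an approach also used by Liang & Luo (2026). Gates opened by correlation with a hidden vector appear in finite-sum lower bounds; see Zhou (2026) and the work cited there. In these constructions the noise is chosen together with the function.

*Adaptation to noise.* Polyak & Tsypkin (1980) showed that nonlinear gradient transformations attain local asymptotic rates governed by Fisher information. Jiang et al. (2025) separate AdaGrad from SGD under coordinate-wise smoothness and an $\ell_1$ criterion. That advantage concerns a different geometry and is compatible with Corollary 3.1.

*Location estimation.* Hellinger moduli and fast rates for irregular densities are classical (Ibragimov & Has'minskii, 1981; Donoho & Liu, 1991). The estimator in Algorithm 1 is a two-sample version of the interval tests of Compton & Valiant (2025). Lemma 5.5 is a form of the reverse data processing inequality (Pensia et al., 2024). We do not claim these statistical tools as new.

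*Low dimension.* Vavasis (1993) and Bubeck & Mikulincer (2020) use grids when the whole domain has low dimension. In Theorem 3.3 only the noise does.

### 5.2 Lower bound for a given noise law

#### 5.2.1 Proof of Auxiliary Lemmas

**Lemma 5.1.** *For every integer $\ell\ge2$, we have $H_j(\ell t)\le\ell H_j(t)$ and $n_P(\epsilon/\ell)\le2\ell^2n_P(\epsilon)$. Also $n_P(\epsilon)\le1+4\sigma^2/\epsilon^2$.*

**Proof.** The first claim is the triangle inequality. For the second, let $n'=n_P(\epsilon/\ell)$. We may assume $n'\ge\ell^2$. Then $n=\lfloor n'/\ell^2\rfloor$ satisfies $\delta_j(n)\ge\ell\delta_j(n')$, so $R(n)\ge\epsilon$.

Let $\sigma_j^2$ be the variance of $P_j$. Integrating $x-t/2$ against $(P_j+t)-P_j$ and applying Cauchy–Schwarz gives
$$t^2\le H_j(t)^2(4\sigma_j^2+t^2).\tag{4}$$
Hence $\delta_j(n)^2\le4\sigma_j^2/(n-1)$ for $n>1$, which proves the last claim. **Q.E.D.**

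In the rest of Appendix 5.2, constants $c,C$ depend only on $\alpha$. Set
$$\gamma=\tfrac14(1-1/\alpha),\qquad W=\lceil4e(40n)^{\alpha/m}\rceil,\qquad \Lambda=4W+4,\qquad \omega_j=\delta_j(n)/R(n).$$
If $R(1)<\epsilon$, take $\omega=(1,0,\dots,0)$. The objective will ignore coordinates with $\omega_j=0$. We call $\sum_{j\in J}\omega_j^2$ the *weight* of a set $J$. The total weight is $1$, and each $\omega_j^2\le1/m$.

There are $M$ stages, with $M$ chosen below. *Key $k$* is a vector of digits
$$\tau_{jk}\in(k-1)\Lambda+\{4,8,\dots,4W\}.$$
Fix the following smooth functions.

- $\psi$ is non-decreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\varphi\ge0$ is non-decreasing, with $\varphi'\ge1$ on $[-2,2]$ and $\varphi'=0$ outside $[-3,3]$.
- $b:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

Choose a constant $\eta>0$ with $4\eta^2\le\gamma$ and $\eta\|\varphi\|_\infty\|\psi'\|_\infty\|b'\|_\infty\le3\gamma/8$. Define
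$$\rho(y)=\min\{1,(y-1)_+,(\Lambda+2-y)_+\},\quad A(y)=\frac1\Lambda\int_{-\infty}^y\rho,\quad \nu(y)=\int_y^\infty\psi(-w)\,dw .$$
The function $A$ increases from $0$ to $1$. Let $\chi_0,\dots,\chi_{M+1}$ be the piecewise linear partition of unity on $\mathbb R$ that passes from $\chi_k$ to $\chi_{k+1}$ on $[k\Lambda-1,k\Lambda+1]$. Let $\mathrm{clip}$ be the projection onto $[-1,1]$.

For $y\in\mathbb R^M$ and $z\in\mathbb R^d$, write $a_0=1$, $a_k=A(y_k)$ and $u_j=z_j/\omega_j$. Put
$$S_j(u)=-\chi_0(u)+\chi_{M+1}(u)+\sum_{k=1}^M\chi_k(u)\big[\mathrm{clip}(u-\tau_{jk})+2(1-a_{k-1}-a_k)\big],\tag{5}$$
$$\mathrm{sim}_k(z)=\sum_j\omega_j^2\,b(u_j-\tau_{jk}),\qquad G_k(z)=\psi\Big(1+\frac{\mathrm{sim}_k(z)-1+2\gamma}{\gamma}\Big).$$
We say that $z$ *matches* key $k$ if $\mathrm{sim}_k(z)>1-2\gamma$. With $y_0=2$ and $y_{M+1}=0$, define
$$F(y,z)=\sum_j\omega_j^2\int_{-1}^{u_j}S_j(u)\,du+\sum_{k=1}^M\big(\nu(y_k)-\Lambda a_k\big)-\eta\sum_{k=1}^M\varphi(y_k)\big[\psi(y_{k-1})G_k(z)+\psi(y_{k+1})\big].$$
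The $k$th term of the last sum is *link $k$*. Let $F_k$ be obtained from $F$ by deleting links $k,\dots,M$ and setting $y_k=\dots=y_M=0$. In particular $F_{M+1}=F$.

**Lemma 5.2.**

1. *$\nabla F$ is $C$-Lipschitz, $\|\nabla F\|\le C\sqrt M$, $F(0)-\inf F\le CMW$, and $\langle\nabla_yF,y\rangle\ge-CMW$.*
2. *If $y_M\le1$, then $\|\nabla F(y,z)\|\ge\eta$.*
3. *If $|y_i|\le1$ for all $i\ge k$, then $\nabla F=\nabla F_{k+1}$ at $(y,z)$. If in addition $z$ does not match key $k$, then $\nabla F=\nabla F_k$ there.*

**Proof.** (1) The first sum in $F$ is affine in $(a_k)$, and the coefficient of each $a_k$ lies in $[-4\Lambda,0]$. Also $|A'|,|A''|\le1/\Lambda$. Thus every term of $F$ is non-increasing in every $y_k$, and $-C\le\partial_{y_k}F\le0$. This derivative vanishes for $y_k\ge\Lambda+2$, which gives the bound on $\langle\nabla_yF,y\rangle$.

For each $j$, at most one $k$ has $|u_j-\tau_{jk}|<2$. Hence $|\partial_{z_j}F|\le C\omega_j$ and $\sum_k\|\nabla\mathrm{sim}_k\|^2\le C$. The bound on $\|\nabla F\|$ follows.

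The gradient is locally Lipschitz, and almost everywhere the Hessian has the following blocks.

- The $yy$ block is tridiagonal with bounded entries.
- Column $j$ of the $yz$ block has a bounded number of nonzero entries, each $O(\omega_j)$. Its Frobenius norm is therefore bounded.
- The $zz$ block is a bounded diagonal matrix plus a combination of the matrices $\nabla\mathrm{sim}_k\nabla\mathrm{sim}_k^\top$ with bounded coefficients.

This proves smoothness. Finally, $|S_j|\le3$, with $S_j=-1$ below $-1$ and $S_j=1$ above $M\Lambda+1$. So $F\ge-CMW$, while $F(0)\le C$.

(2) Suppose that $\|\nabla F\|<\eta$. By monotonicity, the contributions to $\partial_{y_k}F$ cannot cancel, so $\psi(-y_k)<\eta$ and $\rho(y_k)<\eta$. Each index is therefore either *low*, with $-2<y_k<1+\eta$ and $a_k\le1/32$, or *high*, with $y_k>\Lambda+2-\eta$ and $a_k\ge31/32$.

A low index $k$ cannot be followed by a high one, since link $k$ would give $\partial_{y_k}F\le-\eta$. Index $M$ is low. Hence there is a $k$ such that exactly the indices $k,\dots,M$ are low.

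The $i$th bracket in (5) is at most $-7/8$ for $i<k$, and at least $7/8$ for $i>k$. For $i=k$ it is within $1/16$ of $\mathrm{clip}(u-\tau_{jk})$. Therefore $|S_j(u_j)|\ge7/8$ whenever $|u_j-\tau_{jk}|\ge1$.

The links contribute at most $3\omega_j/8$ to $|\partial_{z_j}F|$, so these coordinates have $|\partial_{z_j}F|\ge\omega_j/2$. Their weight is thus below $4\eta^2\le\gamma$. It follows that $\mathrm{sim}_k\ge1-\gamma$ and $G_k=1$. Since $\psi(y_{k-1})=1$, link $k$ gives $\partial_{y_k}F\le-\eta$, a contradiction.

(3) The functions $A,\nu,\psi$ and their first derivatives vanish on $[-1,1]$. So links $k+1,\dots,M$ vanish together with their gradients. If $z$ does not match key $k$, then $G_k=0$ and $\nabla G_k=0$, and the same holds for link $k$. **Q.E.D.**

We now hide $y$ in the noiseless variables $v\in\mathbb R^{D-d}$. Let $U$ have orthonormal columns $U_1,\dots,U_M$. Put
$$\lambda(v)=\sqrt{1+\|v\|^2/R_0^2},\qquad \pi(v)=v/\lambda(v),\qquad \bar f(v,z)=F(U^\top\pi(v),z)+R_0\lambda(v).$$
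Here $R_0=C_0MW$ for a sufficiently large constant $C_0$. Define $\bar f_k$ from $F_k$ in the same way.

**Lemma 5.3.** *The function $\bar f$ satisfies the first three bounds of Lemma 5.2(1). If $\langle U_M,\pi(v)\rangle\le1$, then $\|\nabla\bar f(v,z)\|\ge\eta/2$.*

**Proof.** We have $\|\pi\|\le R_0$, and the Jacobian of $\pi$ is $J=(I-\pi\pi^\top/R_0^2)/\lambda$. It is $C/R_0$-Lipschitz, has eigenvalues in $[\lambda^{-3},1]$, and satisfies $J\pi=\lambda^{-3}\pi$. Moreover $\nabla_v\bar f=JU\nabla_yF+\pi/R_0$. These facts give the three bounds, and also
$$\|\nabla\bar f\|^2\ge\lambda^{-6}\|\nabla F\|^2+\|\pi\|^2/R_0^2-2CMW/R_0 .$$
Either $\|\pi\|^2/R_0^2\ge1/4$, or $\lambda^{-2}=1-\|\pi\|^2/R_0^2\ge3/4$. In both cases the right side is at least $\eta^2/4$ for large $C_0$. **Q.E.D.**

Let $\ell_0$ be the constant smoothness bound for $\bar f$, and put $\theta=4\epsilon/\eta$. The hard function is
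$$f(x)=\frac{\theta^2\ell_0}{L}\,\bar f\Big(\frac{Lx}{\theta\ell_0}\Big),\qquad M=\lfloor cK/W\rfloor .$$
For small $c$ it satisfies A1, and $\|\nabla f\|\le C\theta\sqrt M\le C\sqrt{L\Delta}$. We describe queries in the rescaled variables $(v,z)$, so the oracle returns $\theta\nabla\bar f+\zeta$. Choose $U$ and all digits uniformly and independently.

Fix an algorithm. In its *ideal run*, a pointer $k$ starts at $1$. If a query matches key $k$, the pointer advances by one. The query is then answered by $\theta\nabla\bar f_k+\zeta$, using the updated pointer. Put
$$\iota=\frac{648}{\eta^2n},\qquad B=\frac{\gamma}{120\,\iota}.$$
Note that $B$ is a constant multiple of $n$, and $B<n$.

**Lemma 5.4.** *In an ideal run of $T\le\gamma MB/2$ queries, the pointer reaches $M+1$ with probability at most $1/5$.*

**Proof.** A query *probes* $(j,k)$ if $u_j\in((k-1)\Lambda+2,k\Lambda-2)$. Let $O_k$ be the weight of those $j$ for which $(j,k)$ is probed more than $B$ times. For each $j$, a query probes at most one stage. Thus $\sum_kO_k\le T/B$, and at least $M/2$ stages have $O_k\le\gamma$.

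Let $E_k$ be the event that the pointer passes $k$ and $O_k\le\gamma$. By Markov's inequality it suffices to prove $\Pr(E_k)\le1/10$. If $B<1$, then $E_k$ is impossible, because a match probes weight greater than $1-2\gamma$. So assume $B\ge1$. Then $n>1$ and $R(n)\ge\epsilon$.

Fix $k$. Condition on $U$, the other keys and the algorithm's seed. Consider the *frozen run*, in which the pointer may not pass $k$. Its queries agree with those of the ideal run up to and including the query that advances the pointer past $k$.

*Step 1: information in one probe.* In the frozen run, $\tau_{jk}$ affects only coordinate $j$ of an answer, and only at a probe of $(j,k)$. It does so through the shift $\theta\omega_j\,\mathrm{clip}(u_j-\tau_{jk})$. The noise coordinates are independent. Hence the posterior of key $k$ after $t$ answers is a product $\bigotimes_jp_j^t$.

As the digit varies, the shift takes at most three values. They differ by at most $2\theta\omega_j\le8\delta_j(n)/\eta$. By Lemma 5.1 with $\ell=\lfloor8/\eta\rfloor+1$, the corresponding laws $Q_a$ have pairwise squared Hellinger distances at most $81/(\eta^2n)$. Their uniform mixture $Q$ satisfies $Q_a\le3Q$. By convexity of $\mathrm{Hel}^2$,
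$$\mathrm{KL}(Q_a\|Q)\le\chi^2(Q_a\|Q)\le(1+\sqrt3)^2\,\mathrm{Hel}^2(Q_a,Q)\le\iota .$$
So, given the past, a probe carries mutual information at most $\iota$ about the digit.

*Step 2: few digits become likely.* Call $j$ *exposed* if $p_j^t(\tau_{jk})\ge2/W$ at some time when at most $B$ probes of $(j,k)$ have been answered. Let $X_t=1/(Wp_j^t(\tau_{jk}))$. By Bayes' rule, $X_t$ is a nonnegative supermartingale in the filtration that also contains the key, and $X_0=1$.

Let $t^*$ be the first time that $X_t\le1/2$, or $\lfloor B\rfloor$ probes have been answered, or the run ends. The conditional expected increment of $-\log X_t$ is the KL divergence from the true answer law to its posterior mixture. It is nonnegative, and its posterior average is the mutual information of Step 1. Hence $E[-\log X_{t^*}]\le B\iota$.

The function $x-1-\log x$ is nonnegative, and it exceeds $1/6$ for $x\le1/2$. Therefore
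$$\Pr(j\text{ is exposed})\le6\,E[X_{t^*}-1-\log X_{t^*}]\le6B\iota=\gamma/20 .$$
The exposed weight thus exceeds $\gamma$ with probability at most $1/20$.

*Step 3: guessing fails.* Let $J_t$ be the set of $j$ with the following two properties.

- Query $t$ is one of the first $\lfloor B\rfloor$ probes of $(j,k)$.
- Some digit value $\hat\tau_j$, necessarily unique, satisfies $|u_j-\hat\tau_j|<2$ and $p_j^{t-1}(\hat\tau_j)<2/W$.

The set $J_t$ is determined by past answers. Suppose that $E_k$ occurs and the exposed weight is at most $\gamma$. At the matching query,
$$\sum_{j\in J_t}\omega_j^2\,\mathbf 1\{\tau_{jk}=\hat\tau_j\}>1-4\gamma=1/\alpha .\tag{6}$$
Each $j$ belongs to at most $B$ of the sets $J_t$. So at most $2B$ of these sets have weight above $1/\alpha$.

Given the past, the indicators in (6) are independent with means at most $2/W$. Multiplying by $m$ gives a sum of independent $[0,1]$ variables with mean at most $2m/W$. By the Chernoff bound, (6) has conditional probability at most
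$$(2e\alpha/W)^{m/\alpha}\le\frac1{40n}.$$
Thus (6) occurs at some time with probability at most $2B/(40n)\le1/20$. Together with Step 2, this gives $\Pr(E_k)\le1/10$. **Q.E.D.**

#### 5.2.2 Proof of Theorem 3.1

Count the output as a last query, and suppose that there are $T\le\gamma MB/2$ queries in total.

Consider the event that the ideal pointer equals $k$ just before query $t$. This event, and the query on this event, depend on $U$ only through $U_1,\dots,U_{k-1}$. Given these columns, each $U_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. By the spherical cap bound, the probability that the event occurs and $|\langle U_i,\pi(v_t)\rangle|>1$ is at most
$$2\exp\big(-(D-d-M)/(2R_0^2)\big).$$
We have $R_0\le CK$ and $D-d\ge CK^2\log(Kn)$. A union bound over $t,k,i$ therefore gives total probability at most $1/20$.

Outside this event, Lemma 5.2(3) shows by induction that the real and ideal runs coincide. If also the pointer does not reach $M+1$, the output has $\langle U_M,\pi(v)\rangle\le1$. Lemma 5.3 then gives $\|\nabla f\|\ge\theta\eta/2=2\epsilon$.

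By Lemma 5.4, the success probability is at most $1/20+1/5$. The same bound holds for some fixed choice of $U$ and the keys. Hence $N_P(\epsilon)+1>\gamma MB/2$.

Finally, $W\le Cn^{\alpha/m}$, and the hypothesis on $K$ ensures $\gamma MB/2\ge2$. This proves (2). **Q.E.D.**

### 5.3 Proof of Theorem 3.2

**Lemma 5.5.** *Assume A3, and let $Q=P_j+t$. If $|\sqrt{P_j(I)}-\sqrt{Q(I)}|\le\kappa\le1$ for all intervals $I$, then $H_j(t)^2\le2\kappa^2(1+2q\log(1/\kappa))$.*

**Proof.** Let $h=(1-\sqrt{dQ/dP_j})_+$ and $E_w=\{h>w\}$. Each $E_w$ is a union of at most $q$ disjoint intervals, and $Q(E_w)\le(1-w)^2P_j(E_w)$. The triangle inequality in $\mathbb R^q$ gives
$$w\sqrt{P_j(E_w)}\le\sqrt{P_j(E_w)}-\sqrt{Q(E_w)}\le\sqrt q\,\kappa .$$
Therefore
$$\int h^2\,dP_j=\int_0^12wP_j(E_w)\,dw\le\kappa^2+2q\kappa^2\log(1/\kappa).$$
This bounds the part of $H_j(t)^2$ where $dP_j>dQ$. The other part is symmetric. **Q.E.D.**

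We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). For the empirical law $\mu_b$ of $b$ samples from $\mu$, they imply that with probability at least $1-\beta$, every interval satisfies
$$\big|\sqrt{\mu_b(I)}-\sqrt{\mu(I)}\big|\le2\sqrt{\log(8(2b+1)^2/\beta)/b}.$$
Take $\beta=1/(80dt^2b)$. The bound then holds for all samples in Algorithm 1 with probability at least $9/10$. By Chebyshev's inequality, $\|\bar g-\nabla f(x_1)\|\le\epsilon/8$ with probability at least $9/10$. Assume both events.

The true shift $a_j^*=\partial_jf(x_t)-\partial_jf(x_1)$ belongs to $\mathcal C_j$. For any $a\in\mathcal C_j$, the laws $P_j$ and $P_j+(a_j^*-a)$ satisfy the interval bound of Lemma 5.5 with $\kappa=4\kappa_{t,b}$.

Let $n'=n_P(\epsilon/16)+1$, which is $O(n)$ by Lemma 5.1. Once $b\ge Cqn'\log^2(2qdtn')$, Lemma 5.5 gives $H_j(a_j^*-a)^2\le1/n'$. By monotonicity, $|a-a_j^*|\le\delta_j(n')$. Since $R(n')<\epsilon/16$, the doubling has stopped by then.

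When it stops, $\|\hat g-\nabla f(x_t)\|\le\epsilon/4$, so any output is $\epsilon$-stationary. If there is no output, then $\|\nabla f(x_t)\|\ge\epsilon/2$, and
$$f(x_t)-f(x_{t+1})\ge\frac{\|\nabla f(x_t)\|^2-\|\hat g-\nabla f(x_t)\|^2}{2L}\ge\frac{3\epsilon^2}{32L}.$$
There are thus at most $11K+1$ iterations, which gives the query bound.

If $P$ is known, set $\bar g=0$ and replace the reference queries at $x_1$ by simulated draws from $P$. The same proof applies with $a_j^*=\partial_jf(x_t)$. **Q.E.D.**

### 5.4 Proof of Theorem 3.3

Rescale so that $L=\epsilon=1$. Write $x=(v,z)$, where $z\in\mathbb R^r$ spans the noisy subspace, so that $\nabla_vf$ is observed exactly. Two points with the same $z$ can then be compared using exact derivatives only. The algorithm follows all possible moves in $z$ at once and keeps one point for each $z$.

> **Algorithm 2. One Phase of Tabulated Descent from $(v_0,z_0)$**
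>
> **S0.** Let $Z=z_0+\frac14\{-W,\dots,W\}^r$, and set $v_0(z)=v_0$ on $Z$.
>
> **S1.** For $t=1,\dots,W$ and $z\in Z$, form the candidates $v_{t-1}(z')$, with $z'$ a grid neighbor of $z$. Add the point reached from $v_{t-1}(z)$ by a step of length $1/4$ along $-\nabla_vf(v_{t-1}(z),z)$, staying put if this is zero. For each candidate $v$, estimate $f(v,z)-f(v_0,z)$ within $1/128$. Let $v_t(z)$ have the smallest estimate.
>
> **S2.** Estimate $f(v_0,z)-f(v_0,z_0)$ within $W/512$ for all $z\in Z$.
>
> **S3.** Add the two estimates for each $(v_W(z),z)$. If some sum is at most $-W/128$, start a new phase from that point.
>
> **S4.** Otherwise start at $z=z_0$. For $t=0,\dots,W-1$, estimate $\nabla f(v_t(z),z)$ within $1/8$, and output the point if the estimate has norm at most $7/8$. If not, select the largest of the blocks $v,z_1,\dots,z_r$ of the estimate. For block $v$, keep $z$. For block $z_j$, move $z_j$ by $1/4$ against the estimated derivative.

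*Correctness.* Assume that all estimates are accurate. The sums in S3 have error at most $W/256$. Each new phase therefore lowers $f$ by at least $W/256$, and there are at most $1+256K/W$ phases.

Suppose that S4 is reached. Then every $z\in Z$ satisfies
$$f(v_W(z),z)>f(v_0,z_0)-3W/256.\tag{7}$$
Consider a step of S4 with no output. There are at most four blocks, so the selected one has estimated norm above $7/16$ and true norm above $1/4$. For a block $z_j$, the estimated sign is correct. A step of length $1/4$ in the selected block thus lowers $f$ by at least $1/32$.

The resulting point was a candidate in S1, and the stored entry is worse by at most $1/64$. So each such step lowers the value of the current entry by at least $1/64$. Doing this $W$ times would contradict (7). Hence S4 outputs a point, and its gradient has norm at most $1$.

*Cost of S1.* Each difference is an integral of the exact derivative along a segment of length at most $W$. Split the segment into $k$ equal pieces and sample one uniform point in each. The estimate is unbiased, and by smoothness each term has range at most $(W/k)^2$. Hoeffding's inequality shows that $k=\widetilde O(W^{4/3})$ suffices. There are $O(W^{r+1})$ candidates, for a total of $\widetilde O(W^{r+7/3})$ queries.

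*Cost of S2.* Use nested dyadic grids on the convex hull of $Z$. Start with spacing $W/4$ and stop at the first spacing $a\le\sqrt W/20$. Multilinear interpolation on the last grid has error at most $ra^2/8\le W/1024$.

Join each point of the first grid to $z_0$, and each later point to a nearest point of the preceding grid. It suffices to estimate the difference of $f(v_0,\cdot)$ along each edge within $cW/\log W$.

At spacing $a$ there are $O((W/a)^r)$ edges, each of length $O(a)$. Quadrature with $k$ equally spaced noisy queries has bias $O(a^2/k)$ and standard deviation $O(as/\sqrt k)$. Taking medians of repetitions, $\widetilde O(1+a^2/W+a^2s^2/W^2)$ queries per edge suffice. The sum over all grids is
$$\widetilde O\big(W^{\max(1,r/2)}+s^2W^{(r-2)_+/2}\big).$$

*Total cost.* S4 runs once and costs $\widetilde O(Ws^2)$, using medians of means. Logarithmic factors make all estimates simultaneously accurate with probability at least $2/3$. Summing over phases gives the stated bound. For $r=1,2,3$, the three exponents follow by taking $W$ of order $s^{3/5}$, $s^{6/13}$ and $s^{12/29}$. **Q.E.D.**

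### 5.5 Proof of Corollaries 3.1 and 3.2

**Gaussian noise.** A1 is invariant under rotations, so we may take $\Sigma$ diagonal. Then $H_j(t)^2=2-2e^{-t^2/(8\sigma_j^2)}$, and
$$\delta_j(n)=\sigma_j\sqrt{-8\log(1-1/(2n))}.$$
Thus $n_P=\Theta(1+\mathrm{tr}\,\Sigma/\epsilon^2)$, and $m_P=\mathrm{tr}\,\Sigma/\|\Sigma\|$ whenever $R(1)\ge\epsilon$. Under the rank hypothesis, $n_P^{2/m_P}$ is bounded. Theorem 3.1 with $\alpha=2$ then matches the SGD bound quoted in Section 1.

For isotropic rank $r\ge2$, Theorem 3.1 gives $\Omega(\epsilon^{-4+2\alpha/r})$ for every $\alpha\in(1,2)$. Letting $\alpha\downarrow1$ completes the proof of Corollary 3.1.

**Assumption A3.** For a unimodal density $p$, the sets $I_a=\{\sqrt p>a\}$ are nested intervals, and
$$H(t)^2=2-2\int_0^\infty\!\!\int_0^\infty|I_a\cap(I_b+t)|\,da\,db .$$
Each overlap is non-increasing for $t\ge0$, and $H$ is even. So $H$ is non-decreasing in $|t|$.

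Log-concave densities have monotone likelihood ratios between translates, which gives $q=1$. A point mass also has $q=1$. For Student laws, the level sets are given by quadratic inequalities. For Gamma laws, the ratio is monotone on the common support. Both families have $q\le2$. For the last law in Table 1, $H(t)^2=1+\frac12H_{\rm Gauss}(t)^2$ when $t\ne0$, and $q\le3$.

**Table 1.** With identically distributed coordinates, $R(n)=\sigma\delta(n)$, where $\delta$ refers to the unit-variance law. Also $m_P=d$ whenever $R(1)\ge\epsilon$. By Lemma 5.1 and the assumption on $d$, the factor $n_P^{2/m_P}$ is bounded. It remains to compute $H(t)$ for small $t>0$.

- For Gaussian, Laplace and Student laws, $H(t)\le t\|(\sqrt p)'\|_2$. Together with (4), this gives $H(t)^2=\Theta(t^2)$.
- For the uniform law on $[-b,b]$, we have $H(t)^2=t/b$.
- For the Gamma law, placed on $[0,\infty)$, the interval $[0,2t]$ contributes $\Theta(t^a)$. The rest contributes at most $t^2\int_t^\infty((\sqrt p)')^2=O(t^a)$.
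- For the last law, $H(t)^2>1$, so $n_P=1$.

These give the second column. The third follows from Theorems 3.1 and 3.2, with SGD supplying the upper bound in the first row. **Q.E.D.**
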